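# Average Convergence Rate of Evolutionary Algorithms: A Short Proof for Continuous Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and He stated a dichotomy for elitist evolutionary algorithms on continuous problems with finitely many optimal solutions: the average convergence rate tends to zero under a landscape-invariant generator, and stays positive under a positive-adaptive one. This paper gives a one-paragraph proof of each half. The first half is proved under a condition that the original proof uses tacitly, namely that some near-optimal sublevel set has finite volume. A counterexample shows that the printed statement is false without a condition of this kind. The same argument is then extended to a weaker condition which, for problems on the whole of $\mathbb{R}^d$, is necessary and sufficient for the statement to hold for all the algorithms it covers. Finally, the rate of the (1+1) algorithm with fixed Gaussian mutation and a fixed non-optimal start is shown to be $(\ln t+O(1))/t$ on the two-dimensional sphere and Rastrigin functions.

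**Index Terms**—evolutionary algorithms, continuous optimization, average convergence rate, approximation error, sublevel sets

## I. INTRODUCTION

Can an evolutionary algorithm (EA) reduce its error geometrically if it never changes its mutation distribution? The question can be posed through the average convergence rate (ACR) of He and Lin [1],

$$R_t=1-\left(\frac{e_t}{e_0}\right)^{1/t},\tag{1}$$

where $e_t$ is the expected approximation error after $t$ generations.

The main theorem of Chen and He [2, Theorem 1] answers no: a convergent elitist EA with a landscape-invariant generator has $R_t\to0$ when the optimal set is finite. Its companion [2, Theorem 2] says that a positive-adaptive generator gives a positive rate.

The proof of the main theorem in [2] follows the runs that approach the optimum. It establishes almost sure convergence by a supermartingale theorem, estimates the probability of improvement near the optimum, and splits the sample space in order to show $e_t/e_{t-1}\to1$.

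The present paper follows the runs that stay away from the optimum. For a small $\delta$, a generation produces an error below $\delta$ with probability at most $\varepsilon$, wherever the parents are. So the error stays at least $\delta$ for $t$ generations with probability at least a constant times $(1-\varepsilon)^t$. These runs alone force $\limsup R_t\le\varepsilon$. There are two differences from [2].

The proof is shorter. It uses no martingale, no almost sure convergence and no ratio of consecutive errors. It also does without the hypotheses that $e_t\to0$ and that the mutation density is bounded and continuous.

The statement is corrected. As printed, the theorem fails on some unbounded domains. We prove it first under the finite-volume condition on which its original proof relies (Theorem 1). We then prove it under a weaker condition which, on $\mathbb{R}^d$, admits every objective function for which the printed statement is true (Theorem 3).

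Section II reviews earlier work and Section III fixes the notation. Section IV contains the proofs, Section V treats two benchmark functions, and Section VI concludes.

## II. RELATED WORK

Rudolph [3] derived geometric convergence in mean from a one-generation contraction of the expected error. He and Lin [1] introduced the ACR and analyzed it on finite state spaces.

Chen and He [2] carried the ACR over to continuous spaces. The observation that a fixed mutation rarely hits a set of small volume is the core of their Lemma 2, and it is used here too. Their proof also takes a single generation after which almost every run has error below $\delta$, which almost sure convergence does not provide. A later version [4] expresses positivity of the rate through the limit inferior.

Tarłowski [5], [6] studied exponential convergence of random search in general and related it to hitting times of sublevel sets. As we recall it, [5] also rules out an exponential rate for "lazy" processes, whose probability of improvement tends to zero. Apart from [2], this is the closest work known to us. We have not checked the full texts of [4]–[6], so our detailed comparison is with [2].

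Solis and Wets [7] analyzed random search by multiplying the probabilities of missing a target set. For pure random search this gives the classical geometric law of the hitting time; see Noonan and Zhigljavsky [8]. Meunier et al. [9] gave error bounds of order $t^{-2/d}$ for random search under regularity assumptions. Glasmachers [10] compared success probabilities with volumes of sublevel sets, assuming the initial sublevel set to be bounded.

This paper applies the classical miss probability to a *fixed* sublevel set. No novelty is claimed for that estimate. The point is that it proves the theorem directly, with no analysis of the process near the optimum.

## III. DEFINITIONS

### A. Problems and Algorithms

Let $f$ be continuous on a closed set $\mathcal D\subset\mathbb{R}^d$ and attain its minimum $f^*$ there. The error of a point is $e(x)=f(x)-f^*$ for $x\in\mathcal D$, and $e(x)=+\infty$ otherwise. The error of a population $X=(x_1,\dots,x_N)$ is $e(X)=\min_i e(x_i)$. We write $m$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm, and

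$$L_\delta=\{x\in\mathcal D: e(x)<\delta\},\qquad \delta>0.$$

*Definition 1:* An *elitist EA* starts from a random $X_0\in\mathcal D^N$. In generation $t$ it generates a population $Y_t$ from $X_t$. It then forms $X_{t+1}$ from $N$ members of $X_t\cup Y_t$ that lie in $\mathcal D$, including a best one.

Let $e_t=\mathbb E[e(X_t)]$ and define $R_t$ by (1). We assume $0<e_0<\infty$ throughout, so that the quotient in (1) is defined. Elitism gives $e(X_{t+1})\le e(X_t)$, hence $R_t\ge0$.

### B. Generators

The two classes below are those of [2].

*Definition 2:* A generator is

1) *landscape-invariant* if $Y_t=X_t+Z$, where $Z=(z_1,\dots,z_N)$ has a fixed density and is drawn independently of the past;

2) *positive-adaptive* if, for some $\rho\in(0,1)$,
$$C_\rho=\inf_{X:\,e(X)>0}\Pr\big(e(Y_t)<\rho\, e(X)\mid X_t=X\big)>0.$$

The components $z_i$ may be dependent. In [2] the density of $Z$ is also assumed to be bounded and continuous, which is not needed here.

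## IV. GENERAL ANALYSES

### A. Landscape-invariant Generators

The main theorem uses one textbook fact, the absolute continuity of the integral: if $p$ is a probability density, then $\int_A p$ is uniformly small over all sets $A$ of small measure. Indeed, $\int_Ap\le K\,m(A)+\int_{\{p>K\}}p$ for every $K>0$.

*Theorem 1:* Consider an elitist EA, and suppose that

1) the optimal set is finite, or merely has measure zero;
2) $m(L_\delta)<\infty$ for some $\delta>0$;
3) the generator is landscape-invariant.

Then $\lim_{t\to\infty}R_t=0$.

*Proof:* Fix $\varepsilon\in(0,1)$. As $\delta\downarrow0$, the sets $L_\delta$ decrease to the optimal set, so $m(L_\delta)\to0$ by 1) and 2). Each $z_i$ has a density and translation preserves measure. Hence we can fix $\delta>0$ so small that

$$\Pr(x+z_i\in L_\delta)\le\varepsilon/N\quad\text{for all }x\in\mathbb{R}^d\text{ and all }i,\tag{2}$$

and, since $e_0>0$, that $a=\Pr(e(X_0)\ge\delta)>0$. By (2), whatever the parents are, all $N$ children miss $L_\delta$ with probability at least $1-\varepsilon$. Selection creates no new points, so

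$$e_t\ \ge\ \delta\Pr(e(X_t)\ge\delta)\ \ge\ \delta a(1-\varepsilon)^t.\tag{3}$$

Therefore $0\le R_t\le1-(\delta a/e_0)^{1/t}(1-\varepsilon)$, and the right side tends to $\varepsilon$. Since $\varepsilon$ is arbitrary, $R_t\to0$. ∎

Condition 2) holds, for example, if $\mathcal D$ is bounded or if $f(x)\to\infty$ as $|x|\to\infty$. It is not listed in [2, Theorem 1], but the proof there depends on it. The proof of [2, Lemma 2] chooses $\delta$ so that $\{X\in\mathcal D^N:e(X)\le\delta\}$ has small measure. This set contains $L_\delta\times\mathcal D^{N-1}$, so that choice implies $m(L_\delta)<\infty$. Section IV-C shows that the condition cannot simply be deleted.

### B. Landscape-adaptive Generators

The other half of the dichotomy is the contraction argument of [2], [3]. It is included, in condensed form, for completeness.

*Theorem 2:* An elitist EA with a positive-adaptive generator satisfies $R_t\ge(1-\rho)C_\rho>0$ for every $t\ge1$.

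*Proof:* The error never increases. While it is positive, a generation multiplies it by less than $\rho$ with probability at least $C_\rho$. Thus

$$\mathbb E[e(X_{t+1})\mid X_t]\le\big(1-(1-\rho)C_\rho\big)\,e(X_t).$$

Taking expectations and iterating gives $e_t\le(1-(1-\rho)C_\rho)^te_0$. ∎

In [2] the conclusion is written as $\lim R_t\ge C$. It must be read as a limit inferior, because the limit need not exist.

To see this, take $f(x)=|x|$ on $\mathbb{R}$, $N=1$ and $x_0=1$. Let the child of $x$ be $2^{-b(x)-U}x$, with $U$ uniform on $[0,1]$. Put $b(x)=1$ if $5(k-1)!<-\log_2|x|\le5\,k!$ for an even $k\ge2$, and $b(x)=4$ otherwise. This generator is positive-adaptive, and every run satisfies $t\le-\log_2|x_t|\le5t$. So all but at most $5(k-1)!+1$ of the first $k!$ steps use $b=1$ when $k$ is even, and $b=4$ when $k$ is odd. Hence $R_{k!}\le3/4+o(1)$ for even $k$, while $R_{k!}\ge15/16-o(1)$ for odd $k$.

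### C. Sublevel Sets of Infinite Volume

Nothing in this subsection is needed for Theorems 1 and 2. Its purpose is to determine how much of the printed statement of [2, Theorem 1] is true.

*Example 1:* Let $f(x)=x^2\exp(-x)$ on $\mathbb{R}$, whose only minimizer is $0$. Take $N=1$ and $x_0=2$, and let $z$ have the symmetric triangular density on $[1,2]$, which is bounded and continuous. Since $f$ is strictly decreasing on $[2,\infty)$, every child is accepted and $x_t\ge t+2$. Therefore

$$e_t\le(t+2)^2\exp(-t-2)\to0.$$

All hypotheses of [2, Theorem 1] hold, yet $\liminf R_t\ge1-\exp(-1)>0$.

In this example the error decays exponentially at infinity. On $\mathbb{R}^d$, that turns out to be the only obstruction. Let $Q(v)$ be the unit cube centred at $v$, and let

$$E_c=\{x\in\mathcal D:e(x)<\exp(-c|x|)\}.$$

The relevant condition is

$$\lim_{|v|\to\infty}m(E_c\cap Q(v))=0\quad\text{for every }c>0.\tag{4}$$

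It follows from condition 2) of Theorem 1, since $E_c\subset L_\delta$ outside a ball. It also holds whenever $e(x)\ge\exp(-o(|x|))$ at infinity.

*Theorem 3:* Suppose that the optimal set has measure zero.

1) If (4) holds, every elitist EA with a landscape-invariant generator has $R_t\to0$.
2) If $\mathcal D=\mathbb{R}^d$ and (4) fails, there is an elitist EA with $N=2$, standard Gaussian mutation and a time-independent selection rule for which $e_t\to0$ and $\limsup R_t>0$.

*Proof of 1):* We repeat the proof of Theorem 1 with a cap on the step length. Fix $\varepsilon\in(0,1/2)$. Choose $M>0$ so large that $\Pr(\max_i|z_i|>M)\le\varepsilon$, and that with positive probability $X_0$ is non-optimal and lies in the ball $|x|\le M$. For $0<\delta\le1$ put

$$K_\delta=\{x\in\mathcal D:e(x)<\delta\exp(-\varepsilon|x|/M)\}.$$

Then $\sup_v m(K_\delta\cap Q(v))\to0$ as $\delta\downarrow0$. Distant cubes are controlled by (4), since $K_\delta\subset E_{\varepsilon/M}$. The remaining cubes lie in one ball, within which $K_\delta$ decreases to a null set.

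Every ball of radius $M$ is covered by a fixed number of unit cubes. So for small $\delta$,

$$\Pr(|z_i|\le M,\ x+z_i\in K_\delta)\le\varepsilon/N\quad\text{for all }x\text{ and }i.$$

Call $X_t$ *safe* if all its members lie outside $K_\delta$ and have norm at most $(t+1)M$. For small $\delta$, the probability $a$ that $X_0$ is safe is positive. A safe population has a safe successor with probability at least $1-2\varepsilon$, and a safe $X_t$ has error at least $\delta\exp(-\varepsilon(t+1))$. Hence

$$e_t\ge\delta a\exp(-\varepsilon(t+1))(1-2\varepsilon)^t.$$

This gives $\limsup R_t\le3\varepsilon$, and $\varepsilon$ is arbitrary. ∎

*Proof of 2):* Since (4) fails, there are $c,\eta>0$ and points $v_1,v_2,\dots$ with $m(E_c\cap Q(v_n))\ge\eta$, whose norms $r_n$ satisfy $r_1\ge\sqrt d$ and $r_{n+1}\ge2r_n$. On $Q(v_n)$ we have $|x|\ge r_n/2$. So on $E_c\cap Q(v_n)$ the error is below $\delta_n=\exp(-cr_n/2)$.

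Define the *level* of a non-optimal population $X$ as the least $k$ with $\delta_k\le e(X)$. Optimal populations have level $\infty$ and are left unchanged. At level $k$, selection keeps a best one of the four parents and children and, among the other three, one nearest to $v_k$. Ties are broken by index. The level never falls, and a generation at level $k$ does not increase $\operatorname{dist}(X,v_k)=\min_i|x_i-v_k|$.

Call a generation at level $k$ *successful* if it raises the level or reduces this distance by at least $1$. Its probability is at least a constant $p>0$, independent of $X$. Indeed, let $x$ be the parent nearest to $v_k$.

- If $|x-v_k|\ge2$, it suffices that the child of $x$ falls within $1/2$ of the point at distance $3/2$ from $x$ in the direction of $v_k$. This has a fixed positive probability.
- If $|x-v_k|<2$, it suffices that the child falls in $E_c\cap Q(v_k)$. This has probability at least $\eta$ times the minimum of the Gaussian density on $|z|\le2+\sqrt d$.

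Start from a fixed non-optimal $X_0$, and take $n$ at least its level. For a population of level $k\le n$, define

$$\Phi(X)=\operatorname{dist}(X,v_k)+\sum_{j=k}^{n-1}\big(|v_{j+1}-v_j|+1\big)\ \ge0.$$

As long as the level stays at most $n$, the triangle inequality shows that $\Phi$ never increases and that each success lowers it by at least $1$. Since $r_{j+1}\ge2r_j\ge2$, we have $\Phi(X_0)\le Br_n$ with $B$ independent of $n$.

We now use an exponential potential, as in Hajek [11]. Let $W_t=2^{\Phi(X_t)}$ if the level of $X_t$ is at most $n$, and $W_t=0$ otherwise. Then $\mathbb E[W_{t+1}\mid X_t]\le(1-p/2)W_t$, so

$$\Pr(e(X_t)\ge\delta_n)\le\mathbb E[W_t]\le2^{Br_n}(1-p/2)^t.$$

Choose $A$ with $(1-p/2)^A\le2^{-B-1}$, and put $t_n=\lceil Ar_n\rceil$. Since $e(X_t)\le e_0$,

$$e_{t_n}\le\exp(-cr_n/2)+e_0\,2^{-r_n}.$$

This is exponentially small in $t_n$, so $\limsup R_t>0$. As $e_t$ is non-increasing, also $e_t\to0$. ∎

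Theorem 3 shows that, for a continuous function on $\mathbb{R}^d$ with finitely many minimizers, the statement of [2, Theorem 1] holds for all the EAs it covers if and only if (4) holds. On other closed domains we claim only sufficiency.

## V. CASE STUDIES

Inequality (3) is quantitative, because $\delta$ may be chosen as a function of $t$. Consider the (1+1) elitist EA on $\mathbb{R}^2$ with mutation $\mathcal N(0,\sigma^2I)$, a fixed $\sigma>0$ and a fixed start $x_0\ne0$.

### A. 2-D Sphere Function

For $f(x)=|x|^2$ we use only the bounds

$$|x|^2\le f(x)\le\kappa|x|^2,\tag{5}$$

which hold with $\kappa=1$.

By (5), $m(L_\delta)\le\pi\delta$. The mutation density is at most $1/(2\pi\sigma^2)$, so (2) holds with $\varepsilon=\delta/(2\sigma^2)$. Take $\delta=2\sigma^2/(t+1)$ with $t\ge1$ so large that $\delta\le e_0$. Then $a=1$, and (3) gives

$$e_t\ge\frac{2\sigma^2}{t+1}\left(1-\frac1{t+1}\right)^t\ge\frac{2\sigma^2\exp(-1)}{t+1}.$$

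This order is exact. By (5), all parents lie in the disc $|x|\le\sqrt{e_0}$. On this disc the density of the child is at least $\beta=\exp(-2e_0/\sigma^2)/(2\pi\sigma^2)$. For $\delta\le e_0$, the set $L_\delta$ contains a subdisc of area $\pi\delta/\kappa$. Hence $\Pr(e(X_t)\ge\delta)\le\exp(-\pi\beta\delta t/\kappa)$, and integrating over $\delta$ gives $e_t\le\kappa/(\pi\beta t)$. Thus $e_t=\Theta(1/t)$ and

$$R_t=\frac{\ln t+O(1)}{t}.\tag{6}$$

### B. 2-D Rastrigin Function

For $x=(u_1,u_2)$, let $f(x)=\sum_{j=1}^2\big(u_j^2+10(1-\cos2\pi u_j)\big)$. Since $0\le1-\cos s\le s^2/2$, the bounds (5) hold with $\kappa=1+20\pi^2$. So (6) holds for this function too. Its local optima affect only the $O(1)$ term.

## VI. CONCLUSIONS

When the optimal set has measure zero and some $L_\delta$ has finite volume, the vanishing of the ACR under landscape-invariant generators follows from the single inequality $e_t\ge\delta a(1-\varepsilon)^t$. A cap on the step length extends this argument to condition (4), which cannot be weakened on $\mathbb{R}^d$. Positive-adaptive generators keep the ACR bounded away from zero by a one-generation contraction.

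A remaining question is to find the exact condition on general closed domains, where distant regions of small error may be out of the algorithm's reach.
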